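# Pure User Differential Privacy at the Gaussian Rate: Optimal Federated Client Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can lower the variance of a round by choosing clients whose gradients complement one another. The choice is visible, so it must itself be private. We determine how much a private choice can gain. Suppose that $n$ clients hold gradients in the unit ball of $\mathbb R^d$, $d\ge2$, and that $b\le n/16$ of them are selected on average. For $\varepsilon\le1$ and $d/\varepsilon^2\le b^{0.99}$, the optimal worst-case mean squared error is

$$\Theta\Big(\frac{d\,\min\{d,\log b\}}{\varepsilon^2b^2}\Big),$$

compared with $\Theta(1/b)$ for uniform sampling. An unbiased sampler attains this rate with pure $\varepsilon$-differential privacy. The lower bound allows arbitrary importance weights and any $\delta\le1/(100n)$. Pure privacy therefore costs no more than approximate privacy here, although for summation it raises the squared error by a factor of nearly $d$. The reason is a second result: on randomly signed sums of arbitrary bounded vectors, a change of $n^{-2}$ in total variation makes the Gaussian mechanism purely private, in every dimension. Our mechanisms use a trusted selector and are not computationally efficient.

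**Keywords:** pure differential privacy, client sampling, gradient diversity, vector balancing, federated learning

## 1 Introduction

In each round of federated Stochastic Gradient Descent (SGD), the server estimates the mean of $n$ client gradients from a cohort of about $b$ clients. A uniformly random cohort has variance of order $1/b$. This variance increases the number of rounds, and with it the communication and privacy costs.

One remedy is to sample by gradient magnitude. Chen, Horváth and Richtárik [1] find the best probabilities for independent sampling, and private importance sampling is studied in [2, 3]. Magnitudes are of no help when all gradients have the same norm, as often happens after clipping.

Another remedy is to sample for gradient diversity, so that the errors of different clients cancel [4, 5]. Without privacy this is a vector balancing problem. The Gram–Schmidt walk [6, 7], applied in repeated halvings, gives variance $O(d/b^2)$.

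Mulay's LOCKS [8] asks for optimal client sampling under user-level Differential Privacy (DP). It selects clients by privatized norms, proves convergence for uniform probabilities, and leaves the use of gradient similarity open. We ask the underlying question: what is the least variance of any private selection rule?

For pure DP there is an apparent barrier. The Gaussian mechanism sums unit vectors with squared error $O(d\log(1/\delta)/\varepsilon^2)$, whereas pure DP requires $\Omega(d^2/\varepsilon^2)$ [9, 10]. Generic conversions from approximate to pure DP need $\log(1/\delta)$ of order at least $d$ [11]. Better pure rates are known when the possible vectors form a public finite set [9], or under a covariance assumption [12]. Client gradients offer neither.

In this work we show that the barrier does not apply to selection.

- Theorem 1 gives an unbiased, purely private sampler whose variance in every direction is $O(\log(2b)/(\varepsilon b)^2)$, for arbitrary clipped gradients in any dimension.
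- Theorem 2 gives a matching lower bound, including the logarithm, even for approximate DP.
- Theorem 3 gives a purely private version of the Gaussian mechanism for randomly signed sums, with the optimal noise level.

We know of no published version of these results.

The proofs draw on several earlier ideas. We use the exponential mechanism [13] with a robust score, as in [12]. The Fourier positivity argument of Lemma 1 is Banaszczyk's argument for lattices [14]. The greedy approximation in Lemma 2 comes from perceptron-based covering bounds [15], and the rounding in Lemma 3 is Maurey's empirical method. Sparsification by repeated partial signings appears in [16]. The lower bound combines leave-one-out tracing [17] with the posterior analysis of max-information [18]. The main new steps are a score that agrees *exactly* with the Gaussian energy on typical signs, the deviation bound that proves this, and a count of spherical caps that yields the logarithm in the lower bound.

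## 2 Motivation

Secure aggregation hides what clients send, but the server and the network still see who sends. If the cohort depends on the gradients, the list of participants is a release of private data. We therefore require the whole vector of aggregation weights to be DP.

We assume a trusted selector, such as an enclave or a secure computation. Some such assumption is necessary: by Proposition 1, selection from $\varepsilon$-locally private reports improves on uniform sampling by at most a factor $e^\varepsilon$. The selector need not receive full gradients, since Corollary 2 works from short sketches. Our lower bound holds even if it sees everything.

Pure DP has no failure probability to accumulate over rounds. Its difficulty with sums comes from a small group of identical vectors, which can move the sum far in an unknown direction. A sampler instead works with *signed* sums whose signs it draws itself. A group of $k$ identical vectors then typically contributes $\sqrt k$ rather than $k$. Our score discounts groups that act coherently. Privacy holds for all signs, and we show that for typical signs the discount changes nothing.

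## 3 Preliminaries

Norms are Euclidean unless marked otherwise, and logarithms are natural. The letters $C$ and $c$, when used as constants, are positive and absolute.

### 3.1 Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if

$$\Pr[\mathcal M(G)\in E]\le e^\varepsilon\Pr[\mathcal M(G')\in E]+\delta$$

for all events $E$ and all inputs $G,G'$ that differ in one client's vector. It is $\varepsilon$-DP, or purely private, if $\delta=0$.

Pure privacy parameters add under adaptive composition. If replacing one vector changes a score $U$ by at most $s$ everywhere, then sampling with density proportional to $e^{-U}$, relative to a fixed base measure, is $2s$-DP [13].

### 3.2 Federated Client Sampling

**Definition 2.** Let $1\le b\le n$ be integers. A *sampler with budget $b$* maps $g_1,\dots,g_n$ to random weights $w\in\mathbb R^n$ with $\mathbb E|\operatorname{supp}w|\le b$. Its error is

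$$e=\sum_iw_ig_i-\frac1n\sum_ig_i.$$

We write $V_{\varepsilon,\delta}(n,b,d)$ for the infimum, over $(\varepsilon,\delta)$-DP samplers, of $\sup_{g_1,\dots,g_n}\mathbb E\|e\|^2$.

**Assumption 1 (Clipped gradients).** All input vectors lie in the unit ball of $\mathbb R^d$.

**Assumption 2 (High privacy).** Except in Proposition 1, $0<\varepsilon\le1$.

### 3.3 Probabilistic Tools

A random vector $x$ is *subgaussian* if $\mathbb Ee^{\langle z,x\rangle}\le e^{\|z\|^2/2}$ for all $z$. Below, $\xi$ is a standard Gaussian vector.

**Fact 1 (Talagrand's comparison theorem; see [19, §8.6]).** If $x$ is subgaussian and $\mathcal T$ is bounded, then with probability at least $1-2e^{-t^2}$,

$$\sup_{z\in\mathcal T}|\langle z,x\rangle|\le C\Big(\mathbb E\sup_{z\in\mathcal T}|\langle z,\xi\rangle|+t\sup_{z\in\mathcal T}\|z\|\Big).$$

**Fact 2 (Gaussian isoperimetry).** If $\Pr[\xi\in K]\ge1/4$, then $\Pr[\operatorname{dist}(\xi,K)>1+t]\le e^{-t^2/2}$ for $t\ge0$.

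**Fact 3 (Bobkov and Chistyakov [20]).** Let $\mathsf M(Y)$ be the essential supremum of the density of $Y$. Independent vectors $Y_i$ in $\mathbb R^q$ satisfy

$$\mathsf M\Big(\sum_iY_i\Big)^{-2/q}\ge\frac1e\sum_i\mathsf M(Y_i)^{-2/q}.$$

## 4 Preliminary Work

### 4.1 Private Partial Signings

Let $G$ have columns $g_1,\dots,g_N$, and let $0<\eta\le1$. For a sufficiently large absolute constant $C_0$, set

$$L=\log(2N),\qquad \sigma^2=C_0L/\eta^2,\qquad \zeta=(10N)^{-2}.$$

Let $\nu$ be the product law on $\{-1,0,1\}^N$ with coordinate probabilities $(1/4,1/2,1/4)$. For $s>0$, define

$$A_sx=(x,Gx/s),\qquad Z_s(z)=\sum_x\nu(x)e^{-\|A_sx-z\|^2/2},\qquad p_s(x)=\frac{\nu(x)e^{-\|A_sx\|^2/2}}{Z_s(0)}.$$

**Lemma 1.** *We have $Z_s(z)\le Z_s(0)$ for all $z$. Under $p_s$, the vector $A_sx$ is subgaussian.*

**Proof:** The Fourier representation of the Gaussian gives

$$Z_s(z)=\mathbb E_\xi\Big[\cos\langle\xi,z\rangle\prod_i\cos^2\big((A_s^\top\xi)_i/2\big)\Big]\le Z_s(0).$$

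Consequently, $\mathbb E_{p_s}e^{\langle z,A_sx\rangle}=e^{\|z\|^2/2}Z_s(z)/Z_s(0)\le e^{\|z\|^2/2}$. ∎

The law $p_\sigma$ balances the vectors well, but its worst-case privacy loss can be large. To repair it, we need to control, for all directions at once, the signed contribution of the vectors that correlate with a direction.

**Lemma 2.** *There are deterministic sets $B(\mu)\subseteq[N]$, for $\mu\in\mathbb R^d$, with*

$$\{i:|\langle\mu,g_i\rangle|>4\eta\}\subseteq B(\mu)\subseteq\{i:|\langle\mu,g_i\rangle|>2\eta\},$$

*such that every subgaussian $x\in\mathbb R^N$ satisfies, with probability at least $1-\zeta$,*

$$\Big|\sum_{i\in B(\mu)}x_i\langle\mu,g_i\rangle\Big|\le C_1\|\mu\|\sqrt{|B(\mu)|\,L}\qquad\text{for all }\mu.\tag{1}$$

*Here $C_1$ is an absolute constant.*

We call $x$ *regular* if it satisfies (1).

**Proof:** By rescaling $\mu$, assume $\eta=1$.

*The sets.* Start with $v=0$ and an integer $j_0\ge0$ such that $2^{j_0}\ge\|\mu\|$. For $j=j_0,\dots,0$, do the following.

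1. While some $i$ has $|\langle\mu-v,g_i\rangle|>2^j$, take the first such $i$ and add $\pm2^jg_i$ to $v$, with the sign of that inner product. Call this a move at level $j$.
2. Let $B_j$ consist of the indices that are in no earlier set and have $|\langle v,g_i\rangle|>3\cdot2^j$.

A move at level $j$ reduces $\|\mu-v\|^2$ by at least $4^j$. So the numbers $m_j$ of moves satisfy $\sum_j4^jm_j\le\|\mu\|^2$.

Put $B=B(\mu)=\bigcup_jB_j$. The set $B_{j_0}$ is empty. An index in $B_j$ passed the test at level $j$ and failed it at level $j+1$. Hence

$$2^{j+1}<|\langle\mu,g_i\rangle|\le2^{j+3}\qquad(i\in B_j).\tag{2}$$

An index outside $B$ has $|\langle\mu,g_i\rangle|\le4$. This proves both inclusions.

*Records.* The record at level $j$ lists all moves made at levels $j'\ge j$, each written as ($j'-j$, index, sign). It determines $B_j,B_{j+1},\dots$ without knowledge of $j$ or $\mu$. Define its cost as $H_j=\sum_{j'\ge j}(1+j'-j)m_{j'}$. There are at most $(4N)^H$ records of cost $H$, and $B_j$ is empty when $H_j=0$. Also,

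$$\sum_j4^jH_j\le\sum_{j'}4^{j'}m_{j'}\sum_{h\ge0}(1+h)4^{-h}\le2\|\mu\|^2.\tag{3}$$

*The Gaussian case.* Define $\xi'$ on the sets $B_j$ in decreasing order of $j$. Let $S_j=\sum_{j'>j}\sum_{i\in B_{j'}}\xi_i'g_i$. Take $\xi'|_{B_j}$ to be the nearest point to $\xi|_{B_j}$ in the closed convex set

$$K_j=\Big\{z\in\mathbb R^{B_j}:\Big\|\sum_iz_ig_i\Big\|^2\le2|B_j|,\ \Big\langle\sum_iz_ig_i,S_j\Big\rangle\le0\Big\}.$$

Let $\Delta_j$ be the distance moved. It is a function of $\xi$ and the record at level $j$. By construction, $\|\sum_{i\in B}\xi_i'g_i\|^2\le2|B|$.

For a fixed record, $K_j$ depends only on coordinates of $\xi$ outside $B_j$. Markov's inequality and symmetry show that it has Gaussian measure at least $1/4$. Let $\Delta^*$ be the supremum of $\Delta_j/\sqrt{H_jL}$ over all nonempty records. By Fact 2, for $t\ge C$,

$$\Pr[\Delta^*>t]\le\sum_{H\ge1}(4N)^He^{-(t\sqrt{HL}-1)^2/2}\le e^{-ct^2}.$$

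Thus $\mathbb E\Delta^*\le C$. By (2), (3) and Cauchy–Schwarz, for every $\mu$,

$$\Big|\sum_{i\in B}\xi_i\langle\mu,g_i\rangle\Big|\le\|\mu\|\sqrt{2|B|}+\sum_j\Delta_j2^{j+3}\sqrt{|B_j|}\le C(1+\Delta^*)\|\mu\|\sqrt{|B|L}.$$

*The subgaussian case.* Let $\mathcal T$ consist of the vectors with coordinates

$$\frac{\mathbf 1[i\in B(\mu)]\,\langle\mu,g_i\rangle}{\|\mu\|\sqrt{|B(\mu)|L}},\qquad B(\mu)\ne\emptyset.$$

We have shown that $\mathbb E\sup_{z\in\mathcal T}|\langle z,\xi\rangle|\le C$. Every $z\in\mathcal T$ has norm at most $L^{-1/2}$. Fact 1 with $t=C\sqrt L$ gives (1). ∎

We now define the score. For $x\in[-1,1]^N$ and $y\in\mathbb R^d$, let

$$U_G(x,y)=\sup_{\lambda\in\mathbb R^d}\Big\{\sum_if(x_i,\langle\lambda,g_i\rangle)-\langle\lambda,y\rangle-\frac{\sigma^2}2\|\lambda\|^2\Big\},\tag{4}$$

where $f(t,a)=ta$ if $|a|\le\eta$, and $f(t,a)=-6\eta$ otherwise. Without the second case, the score would be the Gaussian energy $\|Gx-y\|^2/(2\sigma^2)$.

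**Lemma 3.** *Write $r=Gx-y$.*

*(a) Replacing one column of $G$ changes $U_G$ by at most $7\eta$. Changing one $x_i$ by $1$ changes it by at most $\eta$. Also, $U_G(-x,0)=U_G(x,0)$.*

*(b) There are weights $\pi_v\ge0$ on countably many $v\in\mathbb R^N$, independent of $x$ and $y$, with $\sum_v\pi_v\le\zeta$ and*

$$e^{-U_G(x,y)}\le e^{-\|r\|^2/(2\sigma^2)}+\sum_v\pi_ve^{-\|r-Gv\|^2/(2\sigma^2)}.$$

*(c) If $x$ is regular and $\max_i|\langle r,g_i\rangle|\le\eta\sigma^2$, then $U_G(x,y)=\|r\|^2/(2\sigma^2)$.*

**Proof:** (a) The function $f$ takes values in $[-6\eta,\eta]$, is $\eta$-Lipschitz in its first argument, and satisfies $f(-t,a)=f(t,-a)$.

(b) Restrict (4) to $\|G^\top\lambda\|_\infty\le\eta$. Quadratic programming duality gives

$$U_G(x,y)\ge\min_{z\in\mathbb R^N}\Big\{\frac{\|r-Gz\|^2}{2\sigma^2}+\eta\|z\|_1\Big\}.$$

Round the coordinates of a minimizer $z$, independently and without bias, to adjacent multiples of $M=\eta\sigma^2$. The result $v$ satisfies

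$$\mathbb E\|v\|_1=\|z\|_1,\qquad\mathbb E\|r-Gv\|^2\le\|r-Gz\|^2+M\|z\|_1.$$

Since $M/(2\sigma^2)=\eta/2$, some $v\in M\mathbb Z^N$ has

$$\frac{\|r-Gv\|^2}{2\sigma^2}+\frac\eta2\|v\|_1\le U_G(x,y).$$

So we may take $\pi_v=e^{-\eta\|v\|_1/2}$ for the nonzero $v\in M\mathbb Z^N$. With $\rho=e^{-\eta^2\sigma^2/2}=(2N)^{-C_0/2}$, these weights sum to $(1+2\rho/(1-\rho))^N-1\le\zeta$.

(c) Write $\lambda=r/\sigma^2+\mu$ and $D=\{i:|\langle\lambda,g_i\rangle|>\eta\}$. The expression in (4) equals

$$\frac{\|r\|^2}{2\sigma^2}-\frac{\sigma^2}2\|\mu\|^2-\sum_{i\in D}\big(x_i\langle\lambda,g_i\rangle+6\eta\big).$$

At $\mu=0$ the set $D$ is empty. For general $\mu$, the numbers $\langle\lambda,g_i\rangle$ and $\langle\mu,g_i\rangle$ differ by at most $\eta$. Hence $B=B(\mu)\subseteq D$, and $|\langle\lambda,g_i\rangle|\le5\eta$ on $D\setminus B$. By (1),

$$-\sum_{i\in D}\big(x_i\langle\lambda,g_i\rangle+6\eta\big)\le C_1\|\mu\|\sqrt{|B|L}-5\eta|B|\le\frac{C_1^2L}{20\eta}\|\mu\|^2\le\frac{\sigma^2}2\|\mu\|^2.$$

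The supremum is therefore attained at $\mu=0$. ∎

We will use the following observation twice. Let $p$ be a probability density and $\tilde p\ge0$. Suppose that $\int(\tilde p-p)_+\le\zeta$, and that $\tilde p=p$ on a set of $p$-measure at least $1-2\zeta$. Then $\|\tilde p-p\|_1\le3\zeta$, and so

$$d_{\rm TV}\big(\tilde p/\textstyle\int\tilde p,\ p\big)\le3\zeta.\tag{5}$$

**Lemma 4.** *There is a $14\eta$-DP mechanism with output $x\in\{-1,0,1\}^N$ such that $x$ and $-x$ have the same law, $\Pr[x_i=-1]\ge1/12$ for all $i$, and for all $y\in\mathbb R^N$ and $\beta\in\mathbb R^d$,*

$$\mathbb E\langle y,x\rangle^2\le2\|y-G^\top\beta\|^2+\frac{C\min\{d,L\}}{\eta^2}\|\beta\|^2.\tag{6}$$

**Proof:** Draw $x$ with probability proportional to

$$\nu(x)\,e^{-\|x\|^2/2-\Psi(x)},\qquad \Psi(x)=\begin{cases}U_G(x,0)&\text{if }L\le d,\\ \eta\|Gx\|&\text{if }L>d.\end{cases}\tag{7}$$

Both choices of $\Psi$ have the three properties in Lemma 3(a). This gives privacy and symmetry. It also shows that, given the other coordinates, the odds of $x_i\ne0$ against $x_i=0$ are at least $e^{-3/2}$. Hence $\Pr[x_i=-1]\ge1/12$.

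For $s>0$, put $z_s=(y-G^\top\beta,\ s\beta)$. Then $\langle y,x\rangle=\langle z_s,A_sx\rangle$, so Lemma 1 gives

$$\mathbb E_{p_s}\langle y,x\rangle^2\le\|z_s\|^2=\|y-G^\top\beta\|^2+s^2\|\beta\|^2.\tag{8}$$

*Case $L\le d$.* Let $\tilde p$ be the weight in (7) divided by $Z_\sigma(0)$. Lemmas 3(b) and 1 give

$$\sum_x(\tilde p(x)-p_\sigma(x))_+\le\sum_v\pi_v\frac{Z_\sigma((0,Gv/\sigma))}{Z_\sigma(0)}\le\zeta.$$

Under $p_\sigma$, both $x$ and $Gx/\sigma$ are subgaussian. The hypotheses of Lemma 3(c) therefore fail with probability at most $\zeta+2Ne^{-\eta^2\sigma^2/2}\le2\zeta$. By (5), our law is within $3\zeta$ of $p_\sigma$. Since $\|A_\sigma x\|^2\le2N^2$, the second moment exceeds the bound (8) by at most $6\zeta N^2\|z_\sigma\|^2\le\|z_\sigma\|^2$. This proves (6).

*Case $L>d$.* The identity

$$e^{-\eta\|r\|}\ \propto\ \int_0^\infty t^{-1/2}e^{-\|r\|^2/(2t)-\eta^2t/2}\,dt$$

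shows that (7) is a mixture of the laws $p_{\sqrt t}$. The mixing law is the Gamma law of shape $(d+1)/2$ and rate $\eta^2/2$, reweighted by $t^{-d/2}Z_{\sqrt t}(0)$. This factor is nonincreasing in $t$: a wider Gaussian density is an average of shifts of a narrower one, and Lemma 1 applies to each shift. The mixing mean of $t$ is therefore at most the Gamma mean $(d+1)/\eta^2$. Averaging (8) proves (6). ∎

### 4.2 Limits of Private Cancellation

Let $X_1,\dots,X_n$ be independent with law $P$, uniform on the shell $\{x\in\mathbb R^q:1/2\le\|x\|\le1\}$. Consider any $(\varepsilon,\delta)$-DP mechanism with $\delta\le1/(100n)$ and output $\omega=(a,y)\in\mathbb R^n\times\mathbb R^q$. We bound from below the norm of

$$W=\sum_ia_iX_i-y.$$

The pair $(\omega,X_{-i})$ is a private function of $X_i$. So, for an independent copy $X_i'$,

$$(X_i,\omega,X_{-i})\ \text{ and }\ (X_i',\omega,X_{-i})\ \text{ satisfy the inequality of Definition 1 in both directions.}\tag{9}$$

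Let $S\subseteq[n]$ be determined by $\omega$. Reveal $\omega$, then the vectors outside $S$, and then the vectors in $S$ in increasing order. For $i\in S$, let $Y_i$ be what is known just before $X_i$ is revealed. For $i\notin S$, put $Y_i=\omega$.

**Lemma 5.** *There are flags $J_i\in\{0,1\}$ with $\mathbb E\sum_{i\in S}J_i\le1/50$, and probability densities $\ell_i$ relative to $P$, determined by $Y_i$, such that $e^{-\varepsilon}\le\ell_i\le e^\varepsilon$ and*

$$\Pr[X_i\in E,\ J_i=0\mid Y_i,\text{ earlier flags}]\le\int_E\ell_i\,dP\qquad(i\in S).$$

**Proof:** Let $P_i$ be the conditional law of $X_i$ given $Y_i$. Since $Y_i$ is a function of $(\omega,X_{-i})$, (9) shows that the measures $(P_i-e^\varepsilon P)_+$ and $(e^{-\varepsilon}P-P_i)_+$ each have expected mass at most $\delta$.

Remove the first measure from $P_i$ and add the second. Then restore total mass one while staying between $e^{-\varepsilon}P$ and $e^\varepsilon P$. The resulting law $\ell_iP$ has expected total variation distance at most $2\delta$ from $P_i$.

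Using fresh randomness, define $J_i$ so that the conditional law of $X_i$ on $\{J_i=0\}$ is $\min(P_i,\ell_iP)$. The expected number of flags is at most $2n\delta$. ∎

**Lemma 6.** *There is an absolute $c_0>0$ such that, if $|S|\le2q/\varepsilon^2$ always, then $\Pr[\|W\|<c_0\|a_S\|]\le1/20$.*

**Proof:** Let $E$ be the event in question. Let $Q_0$ be the law obtained by redrawing the vectors in $S$ independently from $P$. Let $Q_1$ instead draw them successively from the densities $\ell_i$.

The density of $P$ is at most twice that of the uniform law on the unit ball. Fact 3 therefore gives $Q_0(E)\le2(c_0\sqrt e)^q$.

Each $\ell_i$ has $\int\ell_i^2\,dP\le1+(e^\varepsilon-1)^2\le1+3\varepsilon^2$. So $dQ_1/dQ_0$ has second moment at most $e^{6q}$ under $Q_0$. By Cauchy–Schwarz, $Q_1(E)\le(e^{6q}Q_0(E))^{1/2}\le0.03$ for small $c_0$.

By Lemma 5, the true law restricted to the event of no flags is dominated by $Q_1$. Hence $\Pr[E]\le0.03+0.02$. ∎

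The next lemma gains a logarithm by counting only the few vectors that are unusually well aligned with $W$.

**Lemma 7.** *Fix $\gamma\in(0,1)$. Suppose that $b\le n$, that $q/\varepsilon^2\le b^{1-\gamma}$, and that $q$ and $b$ exceed a constant depending on $\gamma$. Let $m=\lceil b^{1-\gamma/2}\rceil$ and $\alpha,r>0$. Let $\mathcal A$ be the event that at least $m$ of the $a_i$ are at least $\alpha$. If $\Pr[\mathcal A]\ge1/2$ and $\Pr[\|W\|>r]\le1/500$, then*

$$r\ge c\,\alpha\sqrt{\gamma\,q\min\{q,\log b\}}\big/\varepsilon.$$

**Proof:** Write $\hat v=v/\|v\|$, taking $\hat 0$ to be a fixed unit vector. For a unit vector $v$, let $p(t)=\Pr[\langle\hat X_1,v\rangle\ge t]$. This inner product has density $C_q(1-t^2)^{(q-3)/2}$, with $c\sqrt q\le C_q\le\sqrt q$. Set

$$\tau=\frac1{10}\sqrt{\frac{\gamma\min\{q,\log b\}}q},\qquad\kappa=\min\Big\{\frac{3\alpha}{8r},\frac14\Big\},\qquad\rho=\frac{p(\tau+\kappa)}{p(\tau)}.$$

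Integrating the density over $[\tau,\tau+q^{-1/2}]$ gives the first bound below. Its logarithmic derivative is at most $-(q-3)\tau$ beyond $\tau$, which gives the second:

$$p(\tau)\ge ce^{-2q\tau^2}\ge cb^{-\gamma/50},\qquad \rho\le e^{-(q-3)\tau\kappa}.\tag{10}$$

Let $S$ index the $m$ largest $a_i$. Put $W_{-i}=W-a_iX_i$ and

$$\mathcal N=\mathbf 1_{\mathcal A}\cdot\#\{i\in S:\langle\hat X_i,\hat W_{-i}\rangle\ge\tau\}.$$

*Lower bound on the count.* The vector $W_{-i}$ is a function of $(\omega,X_{-i})$. So (9) gives

$$\mathbb E\mathcal N\ge e^{-\varepsilon}m\,p(\tau)\Pr[\mathcal A]-n\delta.\tag{11}$$

*Adding $X_i$ back.* Suppose that $i$ is counted. Then $W=W_{-i}+t_0\hat X_i$ with $t_0\ge\alpha/2$. Let $\chi(t)$ be the cosine between $\hat X_i$ and $W_{-i}+t\hat X_i$. It satisfies

$$\chi'(t)=\frac{1-\chi(t)^2}{\|W_{-i}+t\hat X_i\|}.$$

In particular, $\langle\hat X_i,\hat W\rangle\ge\tau$. The denominator increases with $t$. So if $\|W\|\le r$, then $\chi'\ge3/(4r)$ on $[0,t_0]$ for as long as $\chi\le1/2$, and $\langle\hat X_i,\hat W\rangle\ge\tau+\kappa$. Both conclusions are immediate when $W_{-i}=0$.

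*Upper bound on the count.* Fix a cap of measure $p'$, and let $\mathcal N'$ count the unflagged $i\in S$ with $\hat X_i$ in the cap. Lemma 5 gives

$$\mathbb Ee^{\varepsilon\mathcal N'}\le\big(1+(e^\varepsilon-1)e^\varepsilon p'\big)^m\le\exp(\varepsilon e^{2\varepsilon}mp').$$

Hence $\Pr[\mathcal N'>e^{2\varepsilon}mp'+z/\varepsilon]\le e^{-z}$.

Take a $b^{-2}$-net of the sphere with at most $(3b^2)^q$ points. Apply the last bound to the caps centered at net points with thresholds $\tau-b^{-2}$ and $\tau+\kappa-b^{-2}$. Lowering a threshold by $b^{-2}$ adds at most $1/b$ to the measure of a cap. A union bound, together with the bound on the number of flags, gives

$$\mathbb E\mathcal N\le e^{2\varepsilon}m\,p(\tau)\Pr[\mathcal A]\big(\pi+(1-\pi)\rho\big)+\frac{Cq\log b}\varepsilon,\tag{12}$$

where $\pi=\Pr[\|W\|>r\mid\mathcal A]\le1/250$.

*Comparison.* By (10), $\varepsilon^2m\,p(\tau)\ge c\,q\,b^{\gamma/3}$. For large $b$, the additive terms in (11) and (12) are therefore an arbitrarily small multiple of $\varepsilon m\,p(\tau)$. It follows that $\pi+(1-\pi)\rho\ge e^{-4\varepsilon}$. Since

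$$\frac{e^{-4\varepsilon}-e^{-5\varepsilon}}{1-e^{-5\varepsilon}}=\frac1{1+e^\varepsilon+\dots+e^{4\varepsilon}}>\frac1{250},$$

we obtain $\rho\ge e^{-5\varepsilon}$. By (10), $\kappa\le5\varepsilon/((q-3)\tau)$, which is below $1/4$ for large $q$. Thus $\kappa=3\alpha/(8r)$, and the claim follows. ∎

## 5 Main Theorems

Throughout this section, $\Lambda=\min\{d,\log(2b)\}$.

**Theorem 1.** *Algorithm 1 is an $\varepsilon$-DP sampler with budget $b$. Its weights satisfy $\mathbb Ew_i=1/n$ and $0\le w_i\le70/b$. For all $y\in\mathbb R^n$ and $\beta\in\mathbb R^d$,*

$$\operatorname{Var}\Big(\sum_iw_iy_i\Big)\le\frac C{bn}\sum_i(y_i-\langle\beta,g_i\rangle)^2+\frac{C\Lambda}{\varepsilon^2b^2}\|\beta\|^2.\tag{13}$$

*In particular, $\mathbb E\,ee^\top\preceq C\Lambda(\varepsilon b)^{-2}I$, and*

$$V_{\varepsilon,0}(n,b,d)\le C\min\Big\{\frac1b,\ \frac{d\Lambda}{\varepsilon^2b^2}\Big\}.$$

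**Proof:** We recall the algorithm. Let $c_t=1.05^t$, and let $R$ be the least integer with $c_R\ge3n/b$. Start from $u_i=1$. In step $t=1,\dots,R$, put $h_i=\min\{u_i,c_t\}$ and $\eta_t=(\varepsilon/600)\sqrt{c_t/c_R}$. Apply Lemma 4 with $\eta_t$ to the vectors $h_ig_i/c_t$ of the $N_t$ clients with $u_i>0$. Then add $x_ih_i$ to $u_i$. The output is $w=u/n$.

*Privacy.* The current $u$ is a function of the earlier outputs. Given those outputs, neighboring datasets produce inputs to Lemma 4 that differ in at most one vector. The total cost is $14\sum_t\eta_t\le14\cdot42\,\varepsilon/600\le\varepsilon$.

*Weights.* Each $u_i$ is a nonnegative martingale, so $\mathbb Eu_i=1$ at all times. Also, $u_i\le\sum_{t=0}^Rc_t\le21c_R\le70n/b$.

*Budget.* Let $q_t$ be the probability that $u_i>0$ after step $t$. A client with $0<u_i\le c_t$ drops out in step $t$ with conditional probability at least $1/12$. By Markov's inequality, $\Pr[u_i>c_t]\le1/c_t$. Thus

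$$q_t\le\frac{11}{12}q_{t-1}+\frac1{12c_t}.$$

Induction gives $q_t\le3/c_t$. Hence $\mathbb E|\operatorname{supp}w|\le b$ and $\mathbb EN_t\le b\cdot1.05^{R-t+1}$.

*Variance.* Put $r_i=y_i-\langle\beta,g_i\rangle$. Step $t$ changes $\sum_iu_iy_i$ by $\sum_ix_ih_iy_i$. Apply (6) with the coefficient vector $c_t\beta$. The conditional variance of the change is at most

$$2\sum_ih_i^2r_i^2+\frac{Cc_tc_R}{\varepsilon^2}\min\{d,\log(1+2N_t)\}\,\|\beta\|^2.$$

We have $\mathbb Eh_i^2\le c_t\mathbb Eu_i=c_t$. By Jensen's inequality, the minimum has expectation at most $C\Lambda(1+R-t)$. Martingale increments are orthogonal, and $\sum_tc_t(1+R-t)\le Cn/b$. Summing over $t$ and dividing by $n^2$ gives (13).

Finally, for a unit vector $v$, take $y_i=\langle v,g_i\rangle$. The choices $\beta=v$ and $\beta=0$, summed over an orthonormal basis, give the remaining claims. ∎

**Theorem 2.** *Let $d\ge2$, $n\ge16b$ and $0\le\delta\le1/(100n)$. Then*

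$$V_{\varepsilon,\delta}(n,b,d)\ge c\min\Big\{\frac1b,\frac d{\varepsilon^2b^2}\Big\}.$$

*If also $d\le\varepsilon^2b^{1-\gamma}$ for some $\gamma\in(0,1)$, then, with $c_\gamma>0$ depending only on $\gamma$,*

$$V_{\varepsilon,\delta}(n,b,d)\ge c_\gamma\frac{d\Lambda}{\varepsilon^2b^2}.$$

The weights may be biased, negative or unbounded. Together, Theorems 1 and 2 determine $V_{\varepsilon,\delta}$ up to constants when $d\le\varepsilon^2b^{1-\gamma}$ and when $d\ge\varepsilon^2b$. In between, they determine it up to a factor $O(\log(2b))$.

**Proof:** Use the setting of Section 4.2 with $q=d-1$. Give the sampler the vectors $g_i=(X_i,1)/\sqrt2$, and put $a_i=w_i-1/n$ and $y=0$. Then

$$2\|e\|^2=\|W\|^2+\Big(\sum_iw_i-1\Big)^2.$$

Take any $r>0$ with $r^2\ge1000\,\mathbb E\|e\|^2$. It suffices to prove the stated bounds for $r^2$, and we may assume $r\le1/2$.

By Markov's inequality, $2\|e\|^2\le r^2$ except with probability $1/500$. Also, $|\operatorname{supp}w|\le4b$ except with probability $1/4$. Let $\mathcal G$ be the event that both hold, so $\Pr[\mathcal G]>0.7$. On $\mathcal G$, we have $\|W\|\le r$, and the $4b$ largest $a_i$ sum to at least $1/2-4b/n\ge1/4$.

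Let $S$ index the $k=\min\{\lceil q/\varepsilon^2\rceil,4b\}$ largest $a_i$. On $\mathcal G$, these sum to at least $k/(16b)$, so $\|a_S\|\ge\sqrt k/(16b)$. Lemma 6 gives $r\ge c_0\sqrt k/(16b)$. This proves the first bound.

For the second bound, we may assume that $q$ and $b$ are large in terms of $\gamma$, since otherwise it follows from the first. Take $m$ and $\mathcal A$ as in Lemma 7, with $\alpha=1/(32b)$. If $\Pr[\mathcal A]\ge1/2$, that lemma proves the claim.

Otherwise, $\Pr[\mathcal G\setminus\mathcal A]>0.2$. On this event, the coefficients ranked from $m+1$ to $4b$ sum to at most $1/8$. The $m$ largest therefore sum to at least $1/8$. As $k=\lceil q/\varepsilon^2\rceil\le m$, we get $\|a_S\|\ge\sqrt k/(8m)$. Lemma 6 now gives $r\ge c\,b^{\gamma/2}\sqrt q/(\varepsilon b)$, which is stronger than required. ∎

The same score also gives a result about noise addition.

**Theorem 3.** *For every $n$ and $d$, there is an $\varepsilon$-DP mechanism $\mathcal M$ on $n$ vectors in the unit ball with the following property. Let $g_1,\dots,g_n$ be arbitrary, and let $s_1,\dots,s_n$ be independent uniform signs. With probability at least $1-n^{-2}$ over the signs,*

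$$d_{\rm TV}\Big(\mathcal M(s_1g_1,\dots,s_ng_n),\ \mathsf N\Big(\sum_is_ig_i,\ \sigma^2I\Big)\Big)\le n^{-2},\qquad\sigma^2=\frac{C\log(2n)}{\varepsilon^2}.$$

*Conversely, let $d\le\varepsilon^2n^{1-\gamma}$ and $\delta\le1/(100n)$. Every $(\varepsilon,\delta)$-DP estimate of $\sum_is_ig_i$ has mean squared error at least $c_\gamma d\min\{d,\log(2n)\}/\varepsilon^2$ for some $g_1,\dots,g_n$.*

Privacy holds for every input. The random signs are used only for accuracy and may be public.

**Proof:** Take $N=n$ and $\eta=\varepsilon/14$. On an input matrix $G'$, output $y$ with density proportional to $e^{-U_{G'}(\mathbf 1,y)}$. This function is integrable by Lemma 3(b), and the mechanism is $\varepsilon$-DP by Lemma 3(a).

If $G'$ has columns $s_ig_i$, then $U_{G'}(\mathbf 1,y)=U_G(s,y)$. Uniform signs are subgaussian, so $s$ is regular with probability at least $1-\zeta$. Fix such an $s$. Let $p$ be the stated Gaussian density, and let $\tilde p(y)=(2\pi\sigma^2)^{-d/2}e^{-U_G(s,y)}$.

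Lemma 3(b) gives $\int(\tilde p-p)_+\le\zeta$. Lemma 3(c) gives $\tilde p=p$ outside a set of $p$-measure at most $2ne^{-\eta^2\sigma^2/2}\le\zeta$. Now apply (5).

For the converse, the law $P$ of Section 4.2 is symmetric, so the $X_i$ can be generated as $s_ig_i$. Take $a=\mathbf 1$, let $y$ be the estimate, and take $r>0$ with $r^2\ge500\,\mathbb E\|W\|^2$. Apply Lemma 7 with $q=d$, $b=n$ and $\alpha=1$. If $d$ or $n$ is too small for that lemma, apply Lemma 6 with $|S|=\lceil d/\varepsilon^2\rceil$. ∎

At the price of further logarithms, every vector can be given a sign.

**Corollary 1.** *There is an $\varepsilon$-DP choice of $s\in\{-1,1\}^n$ with $\mathbb E(Gs)(Gs)^\top\preceq C\varepsilon^{-2}\log^4(2n)\,I$.*

**Proof:** Apply Lemma 4 to the still unsigned vectors $R=\lceil6\log(2n)\rceil$ times, with $\eta=\varepsilon/(14R)$. Give the remaining vectors independent uniform signs. Their expected number is at most $n(5/6)^R\le1$. The increments are orthogonal, and each application of the lemma adds covariance at most $CR^2\varepsilon^{-2}\log(2n)\,I$. ∎

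We next return to training, with a selector that receives only $k$ numbers from each client.

**Corollary 2.** *For every $k\ge1$, there is an unbiased $\varepsilon$-DP sampler with budget $b$ that sees only a $k$-dimensional sketch of each gradient and satisfies*

$$\mathbb E\,ee^\top\preceq vI,\qquad v=C\Big(\frac1{kb}+\frac{\log(2b)}{\varepsilon^2b^2}\Big).$$

*Suppose that $F=\frac1n\sum_if_i$, that $\|\nabla f_i\|\le1$, and that $\nabla^2F\preceq Q$ for a nonzero $Q\succeq0$. Run SGD with step size $1/\|Q\|_{\rm op}$, using this sampler in each round. Add independent centered noise of covariance $v_0I$ to each aggregate. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2\|Q\|_{\rm op}(F(\theta_0)-\inf F)}T+\frac{\operatorname{tr}Q}{\|Q\|_{\rm op}}(v+v_0).$$

Here $\varepsilon$ is the cost of one selection. Releasing the aggregate has its own cost, determined by the added noise.

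**Proof:** Let $\Pi\in\mathbb R^{k\times d}$ be public, with independent $\mathsf N(0,1/k)$ entries. Client $i$ submits $\Pi g_i/2$ if $\|\Pi g_i\|\le2$, and zero otherwise. By Chebyshev's inequality, the second case has probability at most $1/k$. Run Algorithm 1 on the sketches.

For a unit vector $z$, apply (13) with $y_i=\langle z,g_i\rangle$ and $\beta=2\Pi z$. We have $\mathbb E\|\beta\|^2=4$ and $\mathbb E(\langle z,g_i\rangle-\langle\Pi z,\Pi g_i\rangle)^2\le2/k$. Each residual therefore has second moment at most $3/k$, which proves the covariance bound.

With a fresh $\Pi$ in each round, Taylor's theorem and unbiasedness give

$$\mathbb E[F(\theta_{t+1})\mid\theta_t]\le F(\theta_t)-\frac{\|\nabla F(\theta_t)\|^2}{2\|Q\|_{\rm op}}+\frac{(v+v_0)\operatorname{tr}Q}{2\|Q\|_{\rm op}^2}.$$

Summing over $t$ completes the proof. ∎

Finally, we record why locally private polls, whether of norms or of similarities, cannot achieve these rates. The proof is the standard product-posterior argument, as in [21].

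**Proposition 1.** *Let $\varepsilon>0$. Suppose that a sampler with budget $b$ and $\mathbb E\sum_iw_i=1$ is computed from the transcript of an $\varepsilon$-locally private protocol, with any amount of interaction. If the gradients are independent with common covariance $\Sigma$, then*

$$\mathbb E\,ee^\top\succeq e^{-\varepsilon}\Big(\frac1b-\frac1n\Big)\Sigma.$$

For identically distributed gradients, uniform sampling without replacement gives exactly $(1/b-1/n)\Sigma$.

**Proof:** The likelihood of a transcript is a product of one factor for each client. Given the transcript, the gradients therefore remain independent. Each has density at least $e^{-\varepsilon}$ relative to its prior, and so has covariance at least $e^{-\varepsilon}\Sigma$. Thus $\mathbb E\,ee^\top\succeq e^{-\varepsilon}\,\mathbb E\sum_i(w_i-1/n)^2\,\Sigma$. By Cauchy–Schwarz, $1=(\mathbb E\sum_iw_i)^2\le b\,\mathbb E\sum_iw_i^2$, which gives the claim. ∎

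## 6 Algorithms

Algorithm 1 starts with every client at weight one. In each step, every remaining client stakes its weight, up to a cap that grows geometrically. A private partial signing decides whether the stake is lost, kept or doubled. Early steps move little weight, so they can use a small share of the privacy budget. All steps run inside the selector after a single poll.

**Algorithm 1: Purely Private Balanced Client Sampling**

**Input:** gradients or sketches $g_1,\dots,g_n$, budget $b$, privacy parameter $\varepsilon$.

1. Set $u_i\leftarrow1$ for all $i$. Let $c_t=1.05^t$, and let $R$ be the least integer with $c_R\ge3n/b$.
2. For $t=1,\dots,R$:
   - Let $S_t=\{i:u_i>0\}$. If it is empty, leave the loop.
   - Set $h_i\leftarrow\min\{u_i,c_t\}$ and $\eta\leftarrow(\varepsilon/600)\sqrt{c_t/c_R}$.
   - Let $G$ have columns $h_ig_i/c_t$ for $i\in S_t$.
   - Draw $x\in\{-1,0,1\}^{S_t}$ from (7), with $N=|S_t|$.
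   - Set $u_i\leftarrow u_i+x_ih_i$ for $i\in S_t$.
3. Publish $w=u/n$. Only clients with $w_i>0$ upload a full update.

## 7 Conclusions

Gradient diversity can be exploited under pure user differential privacy. In the worst case, it gains at most a constant factor for cohorts smaller than $d/\varepsilon^2$. For polynomially larger cohorts, the optimal variance is $\Theta(d\min\{d,\log b\}/(\varepsilon b)^2)$, and allowing $\delta$ up to $1/(100n)$ does not improve it. These results are information-theoretic, and we report no experiments. Several questions remain open.

- The score (4) is a nonconvex maximization, and (7) has exponentially many outcomes. Can the pure rate be attained in polynomial time?
- For $\varepsilon^2b^{1-\gamma}<d<\varepsilon^2b$, our bounds differ by up to a logarithm. We expect $\log(2+\varepsilon^2b/d)$ to replace $\log b$, but have not proved this.
- Can the factor $\log^4(2n)$ for full signings in Corollary 1 be reduced to $\log(2n)$?
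- Does Theorem 3 extend to adaptively chosen sequences of signed sums, giving square-root composition under pure privacy?
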